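# A Cube-Root Limit on the Optimal Control Interpretation of Augmented Distributed Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented primal-dual algorithms are known to minimize a network-wide cost functional, however their gains are tuned. The control effort in that functional covers only the damping added by the augmentation. When the primal variables are physical set-points, all of their motion takes effort. Here we determine how far the optimal control interpretation extends once the effort is the full primal velocity. We consider consensus problems with $N$ agents, a scalar decision variable and no inequality constraints, and algorithms with arbitrary auxiliary states and edge feed-forward terms. Suppose that one tuning is optimal for every convex objective, with any non-negative state cost and any effort weight. Then, on every strongly convex quadratic problem, the worst-case settling time of its state is at least $N^{1/3}/10$ times its fastest time scale. On well-conditioned networks and problems, one auxiliary state per node attains this order. The best order is $N$ without node auxiliary states, and constant if optimality is not required. For vector decision variables with the same gains in each coordinate, no tuning is optimal for all convex objectives.

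*Key words:* Distributed optimization, inverse optimal control, augmented Lagrangian methods, fundamental limitations.

## 1 Introduction

Primal-dual dynamics [2] allow a network of agents to solve a common optimization problem through local updates. In power and communication systems the primal variables are often generation levels or transmission rates, so the path taken to the optimum matters. The basic dynamics can oscillate, and are usually augmented with proportional feedback [4] or proximal terms [5]. Yamashita et al. [3] placed these modifications in a single class built from auxiliary states and feed-forward terms. The effect of augmentation on $\mathcal H_2$ performance was studied in [6].

Optimal control gives a further way to assess transients. Lavaei, Doyle and Low [7] found functionals that are optimized by congestion control protocols. More recently, Hallinan and Lestas [1] showed that augmented algorithms from the class of [3] minimize an integral of state cost and control effort, for general convex objectives. Their control input consists of the damping terms, while the gradient and price terms belong to the plant and are free of charge. Consequently, their result holds for arbitrarily weak damping. Their running cost also vanishes whenever the primal and auxiliary states are correct, however large the error in the consensus multipliers.

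We ask whether the interpretation survives when the controller pays for the whole primal velocity, that is, for the ramp rates of the physical variables. We call an algorithm with this property *ramp-optimal*. As in [1], a single tuning should work for every convex objective.

We show that this is possible, and determine its price for scalar consensus problems without inequality constraints. The price is measured on strongly convex quadratic problems by $\Lambda T$, the worst-case settling time of the state in units of the fastest time scale. When the network and the problem have bounded condition numbers, the best achievable orders are as follows.

| Requirement on the tuning | Best order of $\Lambda T$ |
|---|---|
| None | $1$ |
| Ramp-optimal for all convex objectives | $N^{1/3}$ |
| The same, with no auxiliary states at the nodes | $N$ |

The lower bounds hold on every connected network. They allow any number of auxiliary states and different gains at every node and edge. To the best of our knowledge, they are the first lower bounds on the speed of a distributed optimization algorithm that follow from inverse optimality. They also separate the two augmentations that [1] compares by simulation.

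Several of our tools are known. The frequency condition for inverse optimality is due to Kalman [8], with a nonlinear version in [9]. The sum of primal and dual gaps was used as a potential function in [10] and [11], and Zhang and Luo [12] combined it with a slowly updated proximal center. Our construction also draws on the multipliers of Zames and Falb [13], and Appendix D uses a determinant expansion familiar from weighted least squares [14]. The fragility of bounded-degree consensus networks under grounding of a node was studied in [15].

Section 2 describes the algorithms and the performance measure. Section 3 gives the lower bound and the matching construction. Section 4 treats algorithms without node auxiliary states, uniform tunings and vector variables, and Section 5 concludes. Proofs are collected in the appendices.

#### Notation and Definitions

We write $\mathbf 1$ for the vector of ones, $e_i$ for a coordinate vector, $\mathrm i$ for the imaginary unit, and $\dagger$ for the conjugate transpose. For $P\succeq0$, let $\|w\|_P^2=w^\dagger Pw$. The principal submatrix of $P$ on an index set $S$ is $P_S$.

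## 2 Augmented Distributed Optimization

### 2.1 Static Optimization Problem

Let $\mathcal V$ be a set of $N\ge2$ agents, and consider

$$\min_{\theta\in\mathbb R^N}\ F(\theta)=\sum_{i\in\mathcal V}F_i(\theta_i)\quad\text{s.t.}\quad \mathcal A^T\theta=0. \tag{1}$$

The columns of $\mathcal A$ are indexed by edges $j$, and $\ker\mathcal A^T=\operatorname{span}\mathbf 1$. The main example is the incidence matrix of a connected graph. We call $F$ *admissible* if each $F_i$ is convex with a locally Lipschitz derivative, and $\Phi(t)=\sum_iF_i(t)$ has a non-empty bounded set of minimizers. The optimal value is $F_{\min}$.

Let $0<\lambda_2\le\dots\le\lambda_N$ be the non-zero eigenvalues of $\mathcal L=\mathcal A\mathcal A^T$, and let $\chi=\lambda_N/\lambda_2$. The smallest *grounded* eigenvalue is

$$\lambda_g=\min\{\theta^T\mathcal L\theta:\ \|\theta\|=1,\ \theta_i=0\text{ for some }i\}. \tag{2}$$

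It satisfies

$$\lambda_2/N\le\lambda_g\le\lambda_N/N. \tag{3}$$

Indeed, a unit vector with a zero entry has squared distance at least $1/N$ from $\operatorname{span}\mathbf 1$, with equality for the normalization of $\mathbf 1-e_i$.

### 2.2 Augmented Algorithm

With $\omega=\mathcal A^T\theta$ and $\phi=-\nabla F(\theta)-\mathcal A\mu$, the algorithms of [1], [3] are

$$\begin{aligned}
\dot\xi_{ik}&=b_{ik}\phi_i-a_{ik}\xi_{ik},&\theta_i&=\textstyle\sum_{k=1}^{\rho_i}\xi_{ik},\\
\dot\zeta_{jk}&=\check b_{jk}\omega_j-\check a_{jk}\zeta_{jk},&\mu_j&=\textstyle\sum_{k=1}^{\check\rho_j}\zeta_{jk}+\check d_j\omega_j.
\end{aligned}\tag{4}$$

Here $b_{ik},\check b_{jk}>0$, $\check d_j\ge0$, $0=a_{i1}<a_{i2}<\cdots$ and $0=\check a_{j1}<\check a_{j2}<\cdots$. The states with $k\ge2$ are *auxiliary*. As in the optimality results of [1], there is no feed-forward term at the nodes.

A *tuning* is a choice of all these parameters, and it may depend on the network. It is *uniform* if all nodes share their parameters and all edges share theirs. We set

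$$m=\operatorname{diag}\Big(1\big/\textstyle\sum_kb_{ik}\Big),\qquad D=\mathcal A\operatorname{diag}(\check d_j)\mathcal A^T,\qquad B=\mathcal A\operatorname{diag}(\check b_{j1})\mathcal A^T .$$

The next two lemmas are proved in Appendix C.

**Lemma 1.** *There are constants $\alpha_{il},\gamma_{il}>0$, $1\le l<\rho_i$, and linear coordinates $x=(\theta,z,\zeta)$ with the following properties. Let*

$$L(x)=F(\theta)+\tfrac12\sum_{i,l}\gamma_{il}(\theta_i-z_{il})^2+\tfrac12\theta^TD\theta+\sum_{j,k}\Big(\zeta_{jk}\omega_j-\frac{\check a_{jk}}{2\check b_{jk}}\zeta_{jk}^2\Big) \tag{5}$$

*and $g=\nabla_\theta L$. Then (4) becomes*

$$m\dot\theta=-g(x),\qquad\dot z_{il}=\alpha_{il}(\theta_i-z_{il}),\qquad\dot\zeta_{jk}=\check b_{jk}\omega_j-\check a_{jk}\zeta_{jk}, \tag{6}$$

*and*

$$\|x\|_E^2:=\sum_{i,k}\frac{\xi_{ik}^2}{b_{ik}}+\sum_{j,k}\frac{\zeta_{jk}^2}{\check b_{jk}}=\|\theta\|_m^2+\sum_{i,l}\frac{\gamma_{il}}{\alpha_{il}}z_{il}^2+\sum_{j,k}\frac{\zeta_{jk}^2}{\check b_{jk}}. \tag{7}$$

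The equilibria of (6) correspond to the primal-dual solutions of (1). The following is a variant of the convergence results in [3].

**Lemma 2.** *For admissible $F$, the distance in (7) to any equilibrium is non-increasing. Every trajectory converges to an equilibrium if (a) $F$ is strictly convex, or (b) $\rho_i\ge2$ for all $i$, or (c) $\ker D=\operatorname{span}\mathbf 1$.*

#### Example

Two uniform tunings will recur. The *PI algorithm* has $b_{i1}=1$, $\check b_{j1}=\beta$, $\check d_j=c$ and no auxiliary states:

$$\dot\theta=-\nabla F(\theta)-\mathcal A\zeta-c\mathcal L\theta,\qquad\dot\zeta=\beta\mathcal A^T\theta. \tag{8}$$

The *proximal algorithm* has one auxiliary state per node, with $b_{i1}=\alpha/(1+\alpha)$, $b_{i2}=1/(1+\alpha)$ and $a_{i2}=1+\alpha$. Its edges are pure integrators:

$$\dot\theta=-\nabla F(\theta)-\mathcal A\zeta-(\theta-z),\qquad\dot z=\alpha(\theta-z),\qquad\dot\zeta=\beta\mathcal A^T\theta. \tag{9}$$

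The examples in [1] are (8) and (9) with $c=\alpha=\beta=1$.

### 2.3 Transient Performance

A *strongly convex quadratic* objective has a constant diagonal Hessian $H\succ0$. For such an objective, the error $x(t)-x(\infty)$ lies in

$$\mathcal X=\big\{x:\ [\zeta_{j1}]_j\in\operatorname{range}(\operatorname{diag}(\check b_{j1})\mathcal A^T)\big\}.$$

It obeys a linear equation with a matrix $\mathcal K_H$, which is Hurwitz on $\mathcal X$ by Lemma 2. Using operator norms on $\mathcal X$, define

$$\Lambda=\|\mathcal K_H\|_E,\qquad T=\min\{t\ge0:\ \|e^{t\mathcal K_H}\|_E\le\tfrac12\}. \tag{10}$$

Thus $1/\Lambda$ is the fastest time scale, and $T$ is the time needed to halve the error from every initial state, auxiliary states included. The product $\Lambda T$ is unchanged when time is rescaled. The value function in [1] is $\frac12\|x-x(\infty)\|_E^2$, so $T$ is also the time by which three quarters of the optimal cost of [1] is certain to have been incurred.

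## 3 Limits of the Optimal Control Interpretation

### 3.1 Control Formulation

We give the controller direct command of the primal variables, and keep the filters that they drive:

$$\dot\theta=u,\qquad\dot z_{il}=\alpha_{il}(\theta_i-z_{il}),\qquad\dot\zeta_{jk}=\check b_{jk}\omega_j-\check a_{jk}\zeta_{jk}. \tag{11}$$

The algorithm is the feedback $\underline u(x)=-m^{-1}g(x)$. Consider cost functionals

$$J(u)=\int_0^\infty\|u\|_{R(x)}^2+q(x)\,dt, \tag{12}$$

where $q\ge0$ is Borel and locally bounded, and $R(x)$ is real, symmetric, positive definite and continuous.

**Definition 1.** A tuning is *ramp-optimal for $F$* if all its trajectories converge to equilibria and some pair $(q,R)$ has the following properties. From each initial state, $\underline u$ minimizes (12) among the locally square-integrable inputs that lead to the same equilibrium. The minimum is bounded on bounded sets of initial states.

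The pair $(q,R)$ may depend on $F$, the network and the tuning. It need not be separable or smooth. Our first main result is proved in Appendix A.

**Proposition 1.** *Suppose that a tuning is ramp-optimal for every strongly convex quadratic objective. Then, for every diagonal $H\succ0$,*

$$\Lambda T\ge\tfrac1{10}N^{1/3}. \tag{13}$$

The construction that matches it is proved in Appendix B.

**Proposition 2.** *Consider the proximal algorithm (9) with*

$$0<\beta\le\frac1{16\lambda_N},\qquad0<\alpha\le\frac{(\beta\lambda_g)^{1/3}}{12}. \tag{14}$$

*It is ramp-optimal for every admissible $F$, with $R=\frac12I$ and a continuous state cost that vanishes at the equilibria and satisfies*

$$q(x)\ge\tfrac16\|g(x)\|^2+8\alpha\beta\|\mathcal A^T\theta\|^2+\alpha^2\|\theta-z\|^2. \tag{15}$$

*The minimum in (12) is unchanged if inputs leading to any equilibrium are allowed.*

**Remark 1.** The right-hand side of (15) vanishes only at equilibria. The cost therefore penalizes every violation of the optimality conditions, including an incorrect dual variable. Unlike the cost in [1], it is not constructed as a sum of local terms.

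### 3.2 Intuition

An optimal feedback cannot amplify a disturbance added to its input [8]. To see informally what this demands of (9), give one agent a very stiff objective and the others nearly flat ones. The stiff agent grounds the network.

At frequencies below $\alpha$, the proximal term acts as a mass $1/\alpha$. The network then has a resonance at a frequency $\nu$ with $\nu^2\approx\alpha\beta\lambda_g$. There the mass and spring terms cancel, and only a damping of size $\nu^2/\alpha^2$ remains. Avoiding amplification requires $\nu^2/\alpha^2\gtrsim\nu$, or $\alpha^3\lesssim\beta\lambda_g\lesssim1/N$. This slow proximal state is still present when the algorithm is run on an easy problem. Appendix A shows that no other tuning escapes the same conflict.

For the construction, we seek a $C^1$ function $V$ that vanishes at the equilibria and satisfies, along (11),

$$\dot V=g^Tu+\tfrac12\|g\|_{m^{-1}}^2-q(x). \tag{16}$$

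Completing the square gives, for $R=\frac12m$ and any input leading to an equilibrium,

$$J(u)=V(x(0))+\tfrac12\int_0^\infty\|u-\underline u(x)\|_m^2\,dt. \tag{17}$$

The difficulty is to obtain $q\ge0$ for every convex objective with $\alpha$ as large as $N^{-1/3}$.

### 3.3 Discussion

The sharpness of (13) follows from the next estimate, proved in Appendix C.

**Lemma 3.** *Let $I\preceq H\preceq\bar hI$ and $\beta\lambda_N\le1$. Consider (8) with $c\lambda_N\le1$, or (9) with $\alpha\le1$. Then, for an absolute constant $K$,*

$$\Lambda\le\bar h+4,\qquad T\le K\Big(\frac{\bar h}{\beta\lambda_2}+\frac1\alpha\Big),$$

*where the term $1/\alpha$ is omitted for (8).*

Taking equalities in (14) and using (3) gives $T=O((\chi N)^{1/3}+\bar h\chi)$. Hence (13) has the correct order whenever $\chi$ and $\bar h$ are bounded, as on complete graphs and bounded-degree expanders with well-conditioned objectives. One auxiliary state per node suffices, and further states cannot improve the exponent. In the same setting, (8) with $c=\beta=1/\lambda_N$ has $\Lambda T=O(1)$, so the growth is due to the optimality requirement.

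In return, the algorithm of Proposition 2 has a global robustness property. Suppose that the physical process realizes $u=\underline u+v$ in place of $\underline u$. Since $V\ge0$ by (17), integrating (16) gives

$$\int_0^t\|\dot\theta\|^2\le2V(x(0))+\int_0^t\|v\|^2$$

for every admissible objective.

## 4 Further Results

The results of this section are proved in Appendix D.

### 4.1 Algorithms without Node Auxiliary States

When all $\rho_i=1$, ramp optimality has an exact characterization. Let $\hat B=\mathcal A\operatorname{diag}(\sum_k\check b_{jk})\mathcal A^T$.

**Proposition 3.** *For a tuning with $\rho_i=1$ for all $i$, the following are equivalent:*

1. *it is ramp-optimal for every admissible objective;*
2. *it is ramp-optimal for every strongly convex quadratic objective;*
3. *for every non-empty proper subset $S\subset\mathcal V$,*
$$D_S\,m_S^{-1}D_S\succeq2\hat B_S. \tag{18}$$

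*If they hold, then $\Lambda T\ge N-1$ for every diagonal $H\succ0$.*

**Corollary 1.** *The PI algorithm (8) is ramp-optimal for every admissible objective if and only if*

$$c^2\lambda_g\ge2\beta. \tag{19}$$

With $c=1/\lambda_N$ and equality in (19), Lemma 3 gives $T=O(\bar h\chi^2N)$. This completes the table in Section 1.

The threshold is set by $\lambda_g$, which can be $N$ times smaller than the spectral gap. On the three-node network of [1], $\lambda_2=3$ and $\lambda_g=1$. With $\beta=1$, one needs $c\ge\sqrt2$, so the gain $c=1$ used there falls short.

**Remark 2.** The lower bounds are the price of covering all convex objectives with one tuning. If every $F_i$ is known to be $h_0$-strongly convex, then (8) is ramp-optimal on any network as soon as $2h_0c\ge\beta$.

### 4.2 Uniform Tunings

For uniform tunings, the limitation also affects the asymptotic convergence rate.

**Corollary 2.** *Suppose that a uniform tuning is ramp-optimal for every strongly convex quadratic objective. Then:*

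1. *for $H=hI$ with $h>0$, the matrix $\mathcal K_H$ has an eigenvalue on $\mathcal X$ with real part greater than $-5\Lambda N^{-1/3}$;*
2. *$\lambda_g$ is bounded below by a positive constant that depends only on the node and edge parameters.*

By (3), fixed parameters therefore fail this requirement on every sufficiently large graph of bounded degree.

### 4.3 Vector Decision Variables

The scalar setting is adopted in [1] for ease of presentation. For ramp optimality it is essential.

**Corollary 3.** *Let $\theta_i\in\mathbb R^n$ with $n\ge2$, and apply the same tuning to each coordinate. For every network and every tuning, there are strongly convex quadratic functions $F_i:\mathbb R^n\to\mathbb R$ for which the algorithm is not ramp-optimal.*

## 5 Conclusion

We have determined how far the optimal control interpretation of augmented primal-dual algorithms extends when all primal motion counts as effort. For scalar consensus problems it can be retained for all admissible objectives, with a cost that penalizes every violation of optimality. On well-conditioned networks and problems, this slows the best algorithm by a factor of order $N^{1/3}$, or of order $N$ if the nodes have no auxiliary states. The lower bounds also apply to any larger problem class that contains (1). Whether the constructions extend to projected dual dynamics for inequality constraints is left open.

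## Appendix A. Proof of Proposition 1

### A.1 Preliminary Definitions

Let

$$M=m+\operatorname{diag}\Big(\sum_l\frac{\gamma_{il}}{\alpha_{il}}\Big),\qquad C=\mathcal A\operatorname{diag}\Big(\check d_j+\sum_{k\ge2}\frac{\check b_{jk}}{\check a_{jk}}\Big)\mathcal A^T,$$

and

$$\mathcal Z(s)=sm+\operatorname{diag}\Big(\sum_l\frac{\gamma_{il}s}{s+\alpha_{il}}\Big)+\mathcal A\operatorname{diag}\Big(\check d_j+\sum_k\frac{\check b_{jk}}{s+\check a_{jk}}\Big)\mathcal A^T. \tag{A.1}$$

For $\nu>0$, the matrix $\mathcal Z(\mathrm i\nu)$ is complex symmetric with a positive semidefinite real part.

### A.2 Proof

Steps 1 and 2 turn optimality into a frequency inequality for grounded networks. Step 3 bounds the parameters in terms of $\Lambda$ and $T$. Steps 4 and 5 show that a resonance violates the inequality if $\Lambda T$ is too small.

**Step 1:** We show that, for all diagonal $H\succ0$, all $\nu>0$ and all $\theta\in\mathbb C^N$,

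$$\|(H+\mathcal Z(\mathrm i\nu))\theta\|_{m^{-1}}\ge\nu\|\theta\|_m. \tag{A.2}$$

This is Kalman's inequality. We derive it directly, since the cost is neither quadratic nor smooth.

Take $F=\frac12\theta^TH\theta$. The subspace $\mathcal X$ is invariant under (11), and its only equilibrium is $0$. With $u=\underline u(x)+v$, the dynamics on $\mathcal X$ are $\dot x=\mathcal K_Hx+Gv$, where $Gv=(v,0,0)$.

Let $V(x)$ be the cost of the algorithm from $x$. It is Borel and locally bounded. Applying a continuous $v$ on $[t_1,t_2]$ and $v=0$ afterwards gives

$$V(x(t_1))-V(x(t_2))\le\int_{t_1}^{t_2}q(x)+\|u\|_{R(x)}^2\,dt, \tag{A.3}$$

with equality if $v=0$.

Let $\eta$ be a random vector in $\mathcal X$ with a smooth density supported in $\|\eta\|_E\le\varepsilon$. Put $\eta_t=e^{t\mathcal K_H}\eta$, so that $\|\eta_t\|_E\le\varepsilon$ for $t\ge0$. The functions $V_t(x)=\mathbb EV(x+\eta_t)$ and $q_t(x)=\mathbb Eq(x+\eta_t)$ are smooth in $(t,x)$.

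Since $x(t)+\eta_t$ is a trajectory with the same $v$, we can average (A.3) over $\eta$ and let $t_2\downarrow t_1$. For all $(t,x,v)$, this gives

$$\partial_tV_t+\nabla V_t^T(\mathcal K_Hx+Gv)+q_t(x)+\mathbb E\|\underline u(x+\eta_t)+v\|^2_{R(x+\eta_t)}\ge0,$$

with equality at $v=0$. The left-hand side is a quadratic polynomial in $v$, so its constant and linear terms vanish. It therefore equals $\mathbb E\|v\|^2_{R(x+\eta_t)}$.

Evaluate this identity along the periodic response to a sinusoid $v$ of frequency $\nu$. The first two terms form the derivative of the bounded function $V_t(x(t))$, so their long-time average is zero. Drop $q_t\ge0$ and let $\varepsilon\to0$. The mean of $\|u\|^2_{R(x)}$ is then at most the mean of $\|v\|^2_{R(x)}$.

Now let the amplitude tend to zero. The frequency response from $v$ to $u$,

$$\mathcal S=\mathrm i\nu\,(H+\mathcal Z(\mathrm i\nu))^{-1}m,$$

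has operator norm at most one for the weight $R(0)$. So does its complex conjugate $\overline{\mathcal S}$, because $R(0)$ is real.

Since $m\mathcal S$ is symmetric, $\overline{\mathcal S}$ is the adjoint of $\mathcal S$ for the weight $m$. Thus $\|\mathcal S\|_m^2$ is the spectral radius of $\overline{\mathcal S}\mathcal S$, which is at most $\|\overline{\mathcal S}\|_{R(0)}\|\mathcal S\|_{R(0)}\le1$. This is (A.2).

**Step 2:** Let $\Pi$ be the orthogonal projector onto a coordinate subspace $\mathcal W$. For a complex $\theta\in\mathcal W$, apply (A.2) with $H=h(I-\Pi)+h^{-1}I$ to the vector $\theta-h^{-1}(I-\Pi)\mathcal Z(\mathrm i\nu)\theta$. Letting $h\to\infty$ gives

$$\|\Pi\mathcal Z(\mathrm i\nu)\theta\|_{m^{-1}}\ge\nu\|\theta\|_m. \tag{A.4}$$

**Step 3:** Fix the matrix $H$ that defines $\Lambda$ and $T$, and put $\tau=\|\mathcal K_H^{-1}\|_E$ and $\kappa=\Lambda\tau\ge1$. The flow is non-expansive, so $\tau\le\int_0^\infty\|e^{t\mathcal K_H}\|_E\,dt\le2T$. We claim that

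$$\alpha_{il}^{-1}\le\tau,\qquad C\preceq\tau B,\qquad M\preceq(1+\kappa)m, \tag{A.5}$$

$$B\preceq\Lambda^2m,\qquad D\preceq\Lambda m, \tag{A.6}$$

$$\min_{t\in\mathbb C}\|w-t\mathbf 1\|_M\le\tau\|w\|_B\quad\text{for all }w\in\mathbb C^N. \tag{A.7}$$

First solve $\mathcal K_Hx=-f$, where $f$ has a single entry $1$ in the coordinate $z_{il}$. Then $\omega=0$, so $\theta=t\mathbf 1$ and $z_{il}=t+1/\alpha_{il}$. The equation $\mathbf 1^Tg=0$ gives $t\operatorname{tr}H=\gamma_{il}/\alpha_{il}$, so $t>0$. Hence $\|x\|_E\ge\|f\|_E/\alpha_{il}$, which proves the first bound in (A.5).

Next, for real $w$, solve $\mathcal K_Hx=f$, where the only non-zero entries of $f$ are $\check b_{j1}(\mathcal A^Tw)_j$ in the coordinates $\zeta_{j1}$. Here $\|f\|_E=\|w\|_B$. The solution satisfies

$$\theta=w-t\mathbf 1,\qquad z_{il}=\theta_i,\qquad \zeta_{jk}=\check b_{jk}\omega_j/\check a_{jk}\quad(k\ge2)$$

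for some $t$. Thus $\|\theta\|_M\le\|x\|_E\le\tau\|w\|_B$. Separating real and imaginary parts gives (A.7). Moreover, $\theta^Tg=0$ gives

$$\theta^TH\theta+w^TCw=-\sum_j\omega_j\zeta_{j1}\le\|w\|_B\|x\|_E\le\tau\|w\|_B^2,$$

so $C\preceq\tau B$.

Finally, for $x=(\theta,0,0)$ we have $\|\mathcal K_Hx\|_E\ge\|\theta\|_B$ and

$$-\langle x,\mathcal K_Hx\rangle_E=\theta^T(H+D)\theta+\sum_{i,l}\gamma_{il}\theta_i^2.$$

These give (A.6) and $\sum_l\gamma_{il}\le\Lambda m_i$. The last bound in (A.5) follows from this and the first.

**Step 4:** This step uses only (A.4) and (A.5). Suppose that $B$ is positive definite on $\mathcal W$. Let $w\in\mathcal W$ be a real vector that minimizes $\|w\|_B$ subject to $\|w\|_M=1$, and let $\nu=\|w\|_B$. Then $\Pi Bw=\nu^2Mw$.

By (A.4), there is a complex $\theta\in\mathcal W$ with $\Pi\mathcal Z(\mathrm i\nu)\theta=\nu Mw$, and

$$\|\theta\|_m\le\|Mw\|_{m^{-1}}\le\sqrt{1+\kappa}. \tag{A.8}$$

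Write $\mathcal Z(\mathrm i\nu)=\mathrm i\nu M+B/(\mathrm i\nu)+\mathcal R$, where

$$\mathcal R=\operatorname{diag}\Big(\sum_l\frac{\gamma_{il}\nu^2}{\alpha_{il}(\alpha_{il}+\mathrm i\nu)}\Big)+\mathcal A\operatorname{diag}\Big(\check d_j+\sum_{k\ge2}\frac{\check b_{jk}}{\check a_{jk}+\mathrm i\nu}\Big)\mathcal A^T.$$

Put $P=\|\theta\|_M$. Since $\operatorname{Im}\theta^\dagger\mathcal R\theta\le0$,

$$-\nu P\le\operatorname{Im}\theta^\dagger\mathcal Z(\mathrm i\nu)\theta\le\nu P^2-\|\theta\|_B^2/\nu.$$

Therefore

$$\|\theta\|_B\le\nu(P+\tfrac12). \tag{A.9}$$

The choice of $w$ gives $w^T(\mathrm i\nu M+B/(\mathrm i\nu))\theta=0$. By the Cauchy–Schwarz inequality and (A.5),

$$\nu=w^T\mathcal R\theta\le\tau\nu^2P+\|w\|_C\|\theta\|_C\le\tau\nu^2P+\tau\nu\|\theta\|_B.$$

Together with (A.9), this yields

$$1\le\tau\nu\,(2P+\tfrac12). \tag{A.10}$$

Also, $P\le1+\kappa$ by (A.5) and (A.8), so

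$$1\le\tau\nu\,(2\kappa+\tfrac52). \tag{A.11}$$

**Step 5:** Suppose that $N\ge98\kappa^3$. Let $o$ be a node with the smallest $m_o$, and take $\mathcal W=\{w:w_o=0\}$. Put $\varrho=\operatorname{tr}M/\operatorname{tr}m\ge1$.

We have $m_o\le\operatorname{tr}m/N$ and $M_o\le2\kappa m_o\le\frac12\operatorname{tr}M$. Testing with $\mathbf 1-e_o$ and using (A.6) gives

$$\nu^2\le\frac{B_{oo}}{\frac12\operatorname{tr}M}\le\frac{2\Lambda^2}{N\varrho},\qquad\text{so}\qquad\tau\nu\sqrt\varrho\le\frac1{7\sqrt\kappa}.$$

By (A.10), $P\ge13/(28\tau\nu)>3$. By (A.7) and (A.9), there is a $t$ with

$$\|\theta-t\mathbf 1\|_M\le\tfrac76\tau\nu P\le\frac P{6\sqrt\varrho}.$$

In particular, $\|t\mathbf 1\|_M\ge5P/6$. Since $\|t\mathbf 1\|_m=\|t\mathbf 1\|_M/\sqrt\varrho$ and $m\preceq M$,

$$\|\theta\|_m\ge\frac{5P}{6\sqrt\varrho}-\frac P{6\sqrt\varrho}=\frac{2P}{3\sqrt\varrho}\ge\frac{13}{42\,\tau\nu\sqrt\varrho}\ge\frac{13}6\sqrt\kappa. \tag{A.12}$$

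This contradicts (A.8). Hence $N<98\kappa^3\le784(\Lambda T)^3$, which proves (13). ∎

## Appendix B. Proof of Proposition 2

### B.1 Preliminary Definitions

Here $m=I$ and $B=\beta\mathcal L\preceq I/16$. Let

$$r=\theta-z,\qquad\psi=\mathcal A\zeta,\qquad f=\nabla F(\theta),\qquad X=\theta^TB\theta,\qquad\sigma=\beta\lambda_g.$$

Then $g=f+\psi+r$ and $\mathbf 1^T\psi=0$. Along (11), we have $\dot z=\alpha r$, $\dot\psi=B\theta$ and

$$\dot L=g^Tu+X-\alpha\|r\|^2. \tag{B.1}$$

By (3) and (14), $\sigma\le1/32$, $\alpha<1/38$ and $\alpha^3\le\sigma/1728$.

We use Danskin's theorem in the following form. Let $f_0(x,w)$ be $C^1$ and let $f_1(w)$ be proper and lower semicontinuous. Suppose that the sublevel sets of $f_0+f_1$ in $w$ are bounded, locally uniformly in $x$. If $\nabla_xf_0$ takes the same value at all minimizers $w$, then $\min_w(f_0+f_1)$ is $C^1$ and has that gradient.

### B.2 Proof

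Step 1 constructs a function that cancels the last two terms of (B.1), up to an error of order $\alpha^2\|r\|^2$ and a small multiple of $\|g\|^2$. Steps 2 and 3 construct a second function that absorbs the first of these errors. Step 4 combines them.

**Step 1:** Define a dual function with a negative penalty,

$$d(z,\zeta)=\min_\vartheta\big\{L(\vartheta,z,\zeta)-4\vartheta^TB\vartheta\big\}.$$

The minimand is $\frac12$-strongly convex, so $d$ is $C^1$. Let $\vartheta$ be the minimizer and $e=\theta-\vartheta$. Then

$$\dot d=\vartheta^TB\theta-\alpha(\vartheta-z)^Tr=X-\alpha\|r\|^2-e^TB\theta+\alpha e^Tr.$$

Strong convexity gives $e^T(g-8B\theta)\ge\frac12\|e\|^2$. Hence

$$-e^TB\theta+\alpha e^Tr\ge\tfrac1{16}\|e\|^2-e^T(\tfrac18g-\alpha r)\ge-4\|\tfrac18g-\alpha r\|^2,$$

and so

$$\dot d\ge X-\alpha\|r\|^2-\tfrac18\|g\|^2-8\alpha^2\|r\|^2. \tag{B.2}$$

**Step 2:** Let $F^{\mathrm c}$ be the convex conjugate of $F$, and let $\epsilon=\sigma/(2\alpha)$. For additional variables $p\in\mathbb R$ and $w\in\mathbb R^N$, define

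$$\eta=z-p\mathbf 1,\qquad y=\alpha^{-1}Bz-\psi-w,$$

$$\mathcal G=F(z)+F^{\mathrm c}(w)-z^Tw+\alpha^{-1}z^TBz+\|y\|^2,$$

$$\tilde W=\Phi(p)-\eta^Ty+\epsilon\|\eta\|^2+\frac{\mathcal G}{2\epsilon},\qquad W(z,\zeta)=\min_{p,w}\tilde W.$$

The form $\epsilon\|\eta\|^2-\eta^Ty+\|y\|^2/(2\epsilon)$ is positive definite. Thus $\tilde W$ is strongly convex in $(p,w)$, uniformly in $(z,\zeta)$, and $W$ is $C^1$.

The Fenchel–Young inequality gives $W\ge F_{\min}$. At an equilibrium $z=\theta^*\mathbf 1$, the choice $p=\theta^*$, $w=\nabla F(z)$ shows that $W=F_{\min}$.

**Step 3:** We show that

$$\dot W\le-\frac\alpha2\|r\|^2+\frac X4+\Big(\frac\alpha2+\frac{\alpha^2}\sigma\Big)\|g\|^2. \tag{B.3}$$

Fix a state, and let $(p,w)$ be the minimizer. Each $\nabla F_i$ is continuous and non-decreasing, so there is a $\theta_c\in[\min_i\theta_i,\max_i\theta_i]$ with $\nabla\Phi(\theta_c)=\mathbf 1^Tf$. By convexity of $t\mapsto\|\theta-t\mathbf 1\|^2$ and by (2),

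$$\|\theta-\theta_c\mathbf 1\|^2\le\max_i\|\theta-\theta_i\mathbf 1\|^2\le X/\sigma. \tag{B.4}$$

Let a prime denote the one-sided directional derivative along

$$z'=r,\qquad\psi'=\alpha^{-1}B\theta,\qquad p'=\theta_c-p,\qquad w'=f-w.$$

The first two components are the true velocities divided by $\alpha$. Since $W\le\tilde W$, with equality at the base point, we have $\dot W\le\alpha\tilde W'$. Direct substitution gives

$$y'=-\alpha^{-1}Bz-w'=r-g-y,\qquad\eta'=r-p'\mathbf 1,\qquad\eta'+\eta=\theta-\theta_c\mathbf 1.$$

Monotonicity gives $F(z)'\le f^Tr$. Since $\theta$ is a subgradient of $F^{\mathrm c}$ at $f$, convexity gives

$$F^{\mathrm c}(w)'\le F^{\mathrm c}(f)-F^{\mathrm c}(w)\le\theta^Tw'.$$

The first three terms of $\mathcal G$ therefore have derivative at most $2r^Tw'$. Hence

$$\mathcal G'\le2r^T(w'+\alpha^{-1}Bz)+2y^Ty'=-2(y'+g)^Ty'\le\|g\|^2-\|y'\|^2. \tag{B.5}$$

Similarly, using $\mathbf 1^T\psi=0$ and $r-g=y+y'$,

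$$\Phi(p)'\le\nabla\Phi(\theta_c)\,p'=(r-\eta')^T(g-r)=r^Tg-\|r\|^2+\eta'^T(y+y').$$

It follows that

$$\begin{aligned}
\big(\Phi(p)-\eta^Ty+\epsilon\|\eta\|^2\big)'&\le r^Tg-\|r\|^2+(\eta'-\eta)^Ty'+2\epsilon\eta^T\eta'\\
&\le r^Tg-\|r\|^2+\frac\epsilon2\|\eta'+\eta\|^2+\frac{\|y'\|^2}{2\epsilon}.
\end{aligned}$$

Add (B.5) divided by $2\epsilon$, and use (B.4):

$$\tilde W'\le r^Tg-\|r\|^2+\frac{\epsilon X}{2\sigma}+\frac{\|g\|^2}{2\epsilon}.$$

Multiplying by $\alpha$ and using $r^Tg\le\frac12\|r\|^2+\frac12\|g\|^2$ gives (B.3).

**Step 4:** Set

$$V=L-(1+32\alpha)d+96\alpha W-64\alpha F_{\min}.$$

At every equilibrium $L=d=W=F_{\min}$, so $V=0$. Since $d$ and $W$ do not depend on $\theta$, the expression $\dot V-g^Tu$ is a continuous function of the state alone, and it vanishes at the equilibria. We can therefore define $q$ by (16).

Combining (B.1), (B.2) and (B.3) gives

$$\dot V-g^Tu\le-8\alpha X-(8-256\alpha)\alpha^2\|r\|^2+\Big(\frac18+4\alpha+48\alpha^2+\frac{96\alpha^3}\sigma\Big)\|g\|^2.$$

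By the bounds in Section B.1, $8-256\alpha>1$ and the last coefficient is less than $1/3$. This proves (15). The algorithm converges by Lemma 2(b), and (17) proves the remaining claims. ∎

## Appendix C. Proof of Lemmas 1, 2 and 3

### C.1 Proof of Lemma 1

Fix a node and omit its index. Put $Y_k=\xi_k/\sqrt{b_k}$, $v_k=\sqrt{b_k}$ and $a=\operatorname{diag}(a_k)$. Then $\dot Y=-aY+v\phi$, $\theta=v^TY$ and $\|v\|^2=1/m$.

Complete $v^0=\sqrt m\,v$ to an orthonormal basis using eigenvectors $v^l$ of the compression of $a$ to $v^\perp$. Call their eigenvalues $\alpha_l$. Every eigenvector of $a$ lies on a coordinate axis, so none belongs to $v^\perp$. Hence $\alpha_l>0$ and $(v^0)^Tav^l\ne0$.

After choosing signs, write $(v^0)^Tav^l=-\sqrt{\gamma_l\alpha_l/m}$ with $\gamma_l>0$. Since $a$ is singular, a Schur complement gives $(v^0)^Tav^0=\sum_l\gamma_l/m$. Now $(v^0)^TY=\sqrt m\,\theta$, and we define $z_l$ by $(v^l)^TY=\sqrt{\gamma_l/\alpha_l}\,z_l$. Substitution gives (6), and orthonormality gives (7). ∎

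### C.2 Proof of Lemma 2

An equilibrium $x^*$ exists because $\operatorname{range}\mathcal A=\mathbf 1^\perp$. Along (6),

$$\begin{aligned}
\frac d{dt}\tfrac12\|x-x^*\|_E^2={}&-\sum_i(\theta_i-\theta^*)(\nabla F_i(\theta_i)-\nabla F_i(\theta^*))-\theta^TD\theta\\
&-\sum_{i,l}\gamma_{il}(\theta_i-z_{il})^2-\sum_{j,k}\frac{\check a_{jk}}{\check b_{jk}}\zeta_{jk}^2\le0.
\end{aligned}$$

Consider a bounded trajectory on which this derivative vanishes. On it, $\nabla F(\theta)$ is constant, $D\theta=0$, $z_{il}=\theta_i$, and $\zeta_{jk}=0$ for $k\ge2$.

In cases (a) and (b), $\theta$ is constant. Then $\dot\zeta$ is constant, and so is zero by boundedness. In case (c), $\omega=0$ and $\zeta$ is constant. Then $\dot\theta$ is constant, and so is zero.

By LaSalle's principle, every limit point is an equilibrium. Taking $x^*$ to be a limit point proves convergence. ∎

### C.3 Proof of Lemma 3

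The self-adjoint part of $\mathcal K_H$ has norm at most $\bar h+3$, and its skew-adjoint part has norm at most $1$. This bounds $\Lambda$.

Work in $\mathcal X$, with $\psi=\mathcal A\zeta$ and $r=\theta-z$. For (8), omit $r$, $z$ and the terms in $1/\alpha$. Let $E=\frac12\|x\|_E^2$ and $Q=-\dot E=\theta^T(H+D)\theta+\|r\|^2$. We have

$$\lambda_2\|\zeta\|^2\le\|\psi\|^2\le\|\zeta\|^2/\beta,\qquad\|z\|^2\le2Q.$$

Therefore

$$|\theta^T\psi|\le E\le\Big(\frac12+\frac1\alpha\Big)Q+\frac{\|\psi\|^2}{2\beta\lambda_2}.$$

Also $\|(H+D)\theta+r\|^2\le(\bar h+2)Q$, so

$$\frac d{dt}\theta^T\psi=-\|\psi\|^2-\psi^T((H+D)\theta+r)+\theta^TB\theta\le-\tfrac12\|\psi\|^2+\tfrac52\bar hQ.$$

The function $\tilde E=E+\theta^T\psi/(5\bar h)$ lies between $\frac45E$ and $\frac65E$, and satisfies

$$-\dot{\tilde E}\ge\frac Q2+\frac{\|\psi\|^2}{10\bar h}\ge\Big(1+\frac2\alpha+\frac{5\bar h}{\beta\lambda_2}\Big)^{-1}E.$$

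Since $\beta\lambda_2\le1$, the bound on $T$ follows. ∎

## Appendix D. Proof of the Results in Section 4

### D.1 Proof of Proposition 3

**Step 1:** Statement 1 implies statement 2. Assume statement 2, and apply (A.4) to a real vector $\theta$ supported on $S$. As $\nu\to\infty$, (A.1) gives

$$\|\Pi\mathcal Z(\mathrm i\nu)\theta\|_{m^{-1}}^2=\nu^2\|\theta\|_m^2+\|\Pi D\theta\|_{m^{-1}}^2-2\|\theta\|_{\hat B}^2+o(1).$$

This proves (18).

**Step 2:** Assume (18). Since $\hat B_S\succ0$, each $D_S$ with $S$ proper is invertible, and so $\ker D=\operatorname{span}\mathbf 1$. We claim that

$$\|(H+D)e\|_{m^{-1}}^2\ge2\|e\|_{\hat B}^2 \tag{D.1}$$

for all diagonal $H\succeq0$ and all $e\in\mathbb R^N$. By continuity, it suffices to treat $H\succ0$.

Let $G_S$ be $D_S^{-1}$ padded with zeros, with $G_\emptyset=0$. Expanding the determinant and adjugate of $H+D$ in the entries $h_i$ of $H$ gives

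$$(H+D)^{-1}=\sum_{S\subsetneq\mathcal V}p_SG_S+\frac{\operatorname{adj}D}{\det(H+D)},\qquad p_S=\frac{\det D_S\prod_{i\notin S}h_i}{\det(H+D)},$$

where $\det D_\emptyset=1$. The $p_S$ are non-negative and sum to one, and $\operatorname{adj}D$ is a multiple of $\mathbf 1\mathbf 1^T$. By (18), $\sqrt2\|G_Sy\|_{\hat B}\le\|y\|_{m^{-1}}$ for all $y$. Since $\hat B\mathbf 1=0$, the triangle inequality gives (D.1).

**Step 3:** Let $F$ be admissible. The convex function $L(\cdot,\zeta)$ tends to infinity along every ray from the origin. Along $\pm\mathbf 1$ this is due to $\Phi$, and along other rays it is due to $D$. Its sublevel sets are thus bounded, locally uniformly in $\zeta$.

Any two minimizers differ by a multiple of $\mathbf 1$. Hence $d(\zeta)=\min_\theta L(\theta,\zeta)$ is $C^1$, with $\nabla d=\nabla_\zeta L(\vartheta,\zeta)$ at any minimizer $\vartheta$.

Put $e=\theta-\vartheta$, $\check b=\operatorname{diag}(\check b_{jk})$ and $V=L-2d+F_{\min}$. Then $V$ vanishes at the equilibria. Since $\dot\zeta=\check b\nabla_\zeta L$,

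$$\dot V-g^Tu=\|\nabla_\zeta L-\nabla d\|_{\check b}^2-\|\nabla d\|_{\check b}^2=\|e\|_{\hat B}^2-\|\nabla d\|_{\check b}^2.$$

Thus (16) holds with the continuous function

$$q=\tfrac12\|g\|_{m^{-1}}^2-\|e\|_{\hat B}^2+\|\nabla d\|_{\check b}^2.$$

We have $g=(H+D)e$, where the diagonal matrix $H\succeq0$ contains the divided differences of $\nabla F_i$ between $\theta_i$ and $\vartheta_i$. By (D.1), $q\ge0$. Lemma 2(c) and (17) now give statement 1.

**Step 4:** Let $o$ be a node with the smallest $m_o$, and let $S=\mathcal V\setminus\{o\}$. Let $\ell>0$ be the smallest eigenvalue of $m_S^{-1}D_S$, with a real eigenvector $w$ extended by zero and normalized by $\|w\|_m=1$.

Testing with $\mathbf 1-e_o$ and using (A.6) gives $\ell\le\Lambda/(N-1)$. By (18), (A.5), $\hat B\succeq B$ and $C\succeq D$,

$$\ell^2\ge2\|w\|_B^2\ge\frac2\tau\|w\|_D^2=\frac{2\ell}\tau.$$

Hence $T\ge\tau/2\ge1/\ell\ge(N-1)/\Lambda$. ∎

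### D.2 Proof of Corollary 1 and Remark 2

For (8), condition (18) reads $c^2\mathcal L_S^2\succeq2\beta\mathcal L_S$. The least eigenvalue of $\mathcal L_S$ over all proper $S$ is $\lambda_g$, which gives (19).

For Remark 2, Step 3 above needs (D.1) only for $H\succeq h_0I$. In that case,

$$\|(H+c\mathcal L)e\|\,\|e\|\ge h_0\|e\|^2+c\|e\|_{\mathcal L}^2\ge2\sqrt{h_0c}\,\|e\|\,\|e\|_{\mathcal L},$$

so (D.1) holds when $2h_0c\ge\beta$. ∎

### D.3 Proof of Corollary 2

For a uniform tuning, (A.1) has the form $\mathcal Z(s)=Y(s)I+Z(s)\mathcal L$ with scalar functions $Y$ and $Z$. Let $-r$ be the largest real part of an eigenvalue of $\mathcal K_H$ on $\mathcal X$. Non-zero roots of $h+Y$ and of $h+Y+\lambda_NZ$ are eigenvalues, so none lies in $(-r,0)$.

The function $h+Y$ is positive at $0$. If there are node auxiliary states, it tends to $-\infty$ as $s\downarrow-\min_l\alpha_l$. Hence all $\alpha_l\ge r$, and $h+Y>0$ on $(-r,0)$.

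The function $h+Y+\lambda_NZ$ tends to $-\infty$ as $s\uparrow0$. If $\check a_2<r$, it would tend to $+\infty$ as $s\downarrow-\check a_2$, and so would have a root in $(-r,0)$. It is therefore finite and negative on $(-r,0)$, where

$$0>Z(s)\ge\frac{\check b_1}s+\check d+\sum_{k\ge2}\frac{\check b_k}{\check a_k}.$$

Letting $s\downarrow-r$ gives $C\preceq B/r$. Together with $\sum_l\gamma_{il}\le\Lambda m_i$, this shows that (A.5) holds with $\tau=1/r$ and $\kappa=\Lambda/r\ge1$.

Steps 4 and 5 of Appendix A now apply with these values. The bound (A.7) is not needed, because $M=\varrho m$ gives $\|\theta\|_m=P/\sqrt\varrho$ directly in (A.12). Hence $N<98(\Lambda/r)^3$, which proves the first claim.

For the second claim, (A.5) also holds with constants $\tau$ and $\kappa$ that depend only on the parameters. Grounding a node that attains (2) gives $\nu^2=\check b_1\lambda_g/M_{11}$. The claim follows from (A.11). ∎

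### D.4 Proof of Corollary 3

Suppose that a tuning is ramp-optimal for all strongly convex quadratic $F_i$ on $\mathbb R^n$. Replace each network matrix by its Kronecker product with $I_n$.

Step 1 of Appendix A then holds for all block-diagonal $H\succ0$. Steps 2 and 4 hold for every subspace $\mathcal W=\bigoplus_i\mathcal W_i$ with $\mathcal W_i\subset\mathbb R^n$, since its projector is block diagonal and commutes with $m$ and $M$. Fix constants $\tau$ and $\kappa$ that satisfy (A.5).

Take $\mathcal W_1=\operatorname{span}(e_1+\delta e_2)$ and $\mathcal W_i=\operatorname{span}e_1$ for $i\ge2$. For $\delta\ne0$, the subspace $\mathcal W$ contains no non-zero consensus vector, so $B$ is positive definite on it. However, it contains a vector within distance $|\delta|$ of $\mathbf 1\otimes e_1$. Hence $\nu\to0$ as $\delta\to0$, which contradicts (A.11). ∎
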